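# Loss of persistence of the plug-in rule under additional sampling in classification of high dimensional binary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the plug-in rule for two classes described by $d$ independent Bernoulli variables. We ask whether a rule that is persistent with $n$ observations per class stays persistent when more observations of the same variables are collected. We first work in the triangular array of Park and Ghosh (2007), where $d\asymp n^{\nu}$ and all probabilities lie in $(n^{-\beta},1-n^{-\beta})$. Persistence is always retained if and only if $\nu\le 3-2\beta$. Otherwise more data can raise the error from 0 to $1/4$, although the model is correct and the classes are balanced. The value $1/4$ is the worst possible for $\nu\le 7-6\beta$, and beyond this it is replaced by $1/2$. More generally, persistence can be lost $k$ separate times if and only if $\nu>1+(4k-2)(1-\beta)$. We then remove all conditions on the parameters and show that the largest number of times the error can rise by a fixed amount is of exact order $\log^2 d$.

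*Keywords:* Persistence; Triangular array; Multivariate binary data; Plug-in rule; Learning curve; Monotonicity

## 1. Introduction

When the parameter is fixed, consistency is a statement about all large sample sizes. Persistence (Greenshtein and Ritov, 2004) is different. In a triangular array the $n$th row of parameters is examined with exactly $n$ observations, and nothing is said about the same row with $2n$ or $n\log n$ observations. Yet an investigator who has fixed a panel of variables will often go on to enlarge the sample.

Park and Ghosh (2007) studied persistence of the plug-in, or naive Bayes, rule for independent binary variables. In their analysis, estimation adds about $2d/n$ to the variance of the score and has a negligible effect on its mean. This suggests that a larger sample can only help. Further results on independence rules are in Bickel and Levina (2004), Fan and Fan (2008), Park (2009) and Berend and Kontorovich (2015).

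Rules whose expected error never increases with the sample size are called smart in Devroye et al. (1996). Loog et al. (2019) showed that empirical risk minimizers need not have this property. Non-monotone curves associated with interpolation are studied in Nakkiran et al. (2020) and, with several peaks, in Moisescu-Pareja and Dohmatob (2026). Viering and Loog (2023) asked what happens for maximum likelihood in a correct model, and Sellke and Yin (2025) proved monotonicity of the Kullback–Leibler risk in normal and gamma models. We know of no earlier result that determines when, by how much, or how often the error of a correctly specified naive Bayes rule can increase.

We settle two questions.

1. Under the conditions of Park and Ghosh (2007), we find exactly how many times persistence can be lost and how large the losses can be.
2. For arbitrary parameters in dimension $d$, we find the exact order of the largest number of rises of the error.

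Section 2 gives the notations. The first question is treated in Section 3 and the second in Section 4. The cause of the phenomenon is the bias of the empirical logarithm, whose leading term is classical (Gart and Zweifel, 1967). We count the resulting changes of sign with two standard tools, the proof of Descartes' rule by Rolle's theorem (Pólya and Szegő, 1976, Part V) and Jensen's formula. The lemmas are proved in the appendices.

## 2. Binary data, learning curves and notations

The two classes have equal prior probabilities. The coordinates of $X\in\{0,1\}^d$ are independent, with success probabilities $p_i$ in class 1 and $q_i$ in class 2. Write $\bar t=1-t$, $p_i(1)=p_i$, $p_i(0)=\bar p_i$, and similarly for $q_i$. Let $\hat p_i,\hat q_i$ be the sample proportions from $m$ observations per class. The Bayes score and the plug-in score of Park and Ghosh (2007) are

$$
\delta(x)=\sum_{i=1}^d\log\frac{p_i(x_i)}{q_i(x_i)},\qquad
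\hat\delta_m(x)=\sum_{i=1}^d\log\frac{\hat p_i(x_i)+m^{-2}}{\hat q_i(x_i)+m^{-2}} .
$$

A subscript $j$ on $P$, $E$ or var means that the new observation $X$ is from class $j$. The training data are averaged over as well. The Bayes error is $L^*$, and the error of the plug-in rule is

$$
L_m=\tfrac12\{P_1(\hat\delta_m(X)\le0)+P_2(\hat\delta_m(X)>0)\}.
$$

Put $\mu_1(m)=E_1\hat\delta_m(X)$, $\mu_2(m)=-E_2\hat\delta_m(X)$ and $\sigma_j^2(m)=\operatorname{var}_j\hat\delta_m(X)$. Let $K(p,q)$ be the Bernoulli Kullback–Leibler divergence, let $h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{\bar p}-\sqrt{\bar q})^2$, and set

$$
K_1=\sum_iK(p_i,q_i),\quad K_2=\sum_iK(q_i,p_i),\quad J=K_1+K_2,\quad H=\sum_ih^2(p_i,q_i).
$$

Let $\xi_m(k)=\log(k/m+m^{-2})$, $g_m(t)=E\xi_m(S)$ for $S\sim\mathrm{Bin}(m,t)$, and $w_m(t)=tg_m'(t)$. A variable with parameters $(p,q)$ contributes $p\{g_m(p)-g_m(q)\}+\bar p\{g_m(\bar p)-g_m(\bar q)\}$ to $\mu_1(m)$. This equals

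$$
\int_q^p\{w_m(t)-w_m(\bar t)\}\,dt+\int_q^p(p-t)\Big\{\frac{w_m(t)}t+\frac{w_m(\bar t)}{\bar t}\Big\}dt. \tag{1}
$$

Interchanging $p$ and $q$ gives the contribution to $\mu_2(m)$. If $w_m$ is replaced by 1, then (1) becomes $K(p,q)$.

The letters $C,c$ denote positive constants that may change from line to line. We use the Berry–Esseen theorem in the following form. If independent summands lie within $B$ of their means and their sum has variance $\sigma^2$, the distribution function of the standardized sum is uniformly within $CB/\sigma$ of $\Phi$.

**Lemma 2.1.** *For all parameters and all $m$, $0\le L_m-L^*\le5\sqrt{d/m}$.*

## 3. Retention and loss of persistence

In this section $d$, $p_i$ and $q_i$ depend on a row index $n$, which is suppressed. Thus $L_m$ is the error for the $n$th row when $m$ observations are used. Persistence means $L_n-L^*\to0$. We use the assumptions of Park and Ghosh (2007).

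**Condition A.** $d/n^\nu\to c_0\in(0,\infty)$ for some $\nu>0$, and $n^{-\beta}<p_i,q_i<1-n^{-\beta}$ for some $0<\beta<1$.

**Definition 3.1** (*Relapse*). An array has $k$ relapses, of heights $\eta_1,\dots,\eta_k>0$, if along a subsequence of $n$ there are sample sizes $n\le m_1<m_1'<\dots<m_k<m_k'$, depending on $n$, such that

$$
L_{m_u}-L^*\to0,\qquad L_{m_u'}-L^*\to\eta_u\qquad(1\le u\le k).
$$

Put $\lambda=n^{1-\beta}$ and

$$
r=r(\nu,\beta)=\#\{l\in\{1,2,\dots\}:\ \nu>1+(4l-2)(1-\beta)\}.
$$

Constants in this section may depend on $\nu,\beta,c_0$. The first lemma describes how the mean of the score depends on $m$.

**Lemma 3.1.** *There are polynomials $Q_l$ of degree exactly $l$, with $Q_1(y)=y/2$, such that under Condition A, for every sufficiently large fixed $N$ and uniformly in $m\ge n$,*

$$
\mu_j(m)=K_j+\sum_{l=1}^N\{(-1)^{j-1}\gamma_l+\rho_{jl}\}m^{-l}+O(1/n).
$$

*Here $\gamma_l=\sum_i\int_{q_i}^{p_i}\{Q_l(1/t)-Q_l(1/\bar t)\}dt$, the $\rho_{jl}$ do not depend on $m$, and*

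$$
|\gamma_l|\le Cn^{\beta(l-1/2)}\sqrt{dH},\qquad|\rho_{jl}|\le Cn^{\beta l}K_j .
$$

In particular,

$$
|\mu_j(m)-K_j|\le C\big\{\sqrt{Hd/(m\lambda)}+K_j/\lambda+1/n\big\}. \tag{2}
$$

**Lemma 3.2.** *Under Condition A, $H\le K_j\le J\le(4+\log n)H$ and $L^*\le e^{-H/2}$. For large $n$ and all $m\ge n$,*

$$
cd/m\le\sigma_j^2(m)\le C(d/m+J\log n).
$$

The next two lemmas deal with weak and strong signals. Both hold along any subsequence.

**Lemma 3.3.** *Under Condition A, if $J\le\lambda/\log n$, then $\sup_{n\le m\le m'}(L_{m'}-L_m)\to0$.*

**Lemma 3.4.** *Under Condition A, if $J>\lambda/\log n$, then $L^*\to0$. If also $m'\ge n$ and $\liminf L_{m'}>0$, then $d/m'>J\lambda/\log^4n$ for large $n$, and uniformly in $n\le m\le m'$,*

$$
\sigma_j^2(m)\asymp d/m,\qquad L_m=\tfrac12\sum_{j=1}^2\Phi\{-\mu_j(m)/\sigma_j(m)\}+o(1). \tag{3}
$$

### 3.1. Bounds on the number and height of relapses

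**Theorem 3.1.** *Under Condition A, if an array has $k\ge1$ relapses, then*

1. *$k\le r$;*
2. *no height exceeds $1/2$, and at most $r-1$ heights exceed $1/4$.*

**Proof.** By Lemma 3.3, $J>\lambda/\log n$ for all large $n$ in the subsequence. By Lemma 3.4, $L^*\to0$ and (3) holds at all $2k$ sample sizes. Since (3) is symmetric in the classes, we may assume $K_1\le K_2$ along a further subsequence.

Put $s=\sqrt{d/m_1}$ and $y=m_1/m$. At each of the $2k$ sample sizes, $\sigma_j\asymp s\sqrt y\to\infty$. Call the values of $y$ belonging to the $m_u$ *good*, and those belonging to the $m_u'$ *bad*. By (3), at a good point $\mu_j/(s\sqrt y)\to\infty$ for both $j$. At a bad point $\min_j\mu_j\le C_0s\sqrt y$ for some constant $C_0$.

By Lemma 3.1 with $N>r$, $\mu_j(m)=M_j(y)+o(1)$ for polynomials $M_j(y)=K_j+\sum_{l=1}^Nb_{jl}y^l$. We have $|\gamma_l|m_1^{-l}\le C\lambda^{1/2-l}s\sqrt{K_1}$, and the definition of $r$ gives $s\le C\lambda^{2r+1}$. Hence

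$$
b_{1l}+b_{2l}=O(K_2/\lambda)\ \ (l\ge1),\qquad |b_{jl}|\le C\big(\sqrt{sK_1}+K_j/\lambda\big)\ \ (l>r). \tag{4}
$$

Thus $\mu_1+\mu_2=J(1+o(1))$, and the good point $y=1$ shows that $K_2/s\to\infty$. At every bad point, therefore, one of the two terms in (3) tends to zero. So no height exceeds $1/2$. Moreover, at a bad point of height above $1/4$ we have $\min_j\mu_j\le-cs\sqrt y$, and so $\min_jM_j(y)<0$.

We use the following count twice. Suppose that $f_1,f_2$ are continuous on $[0,1]$, that both are positive at 0 and at the good points, and that one of them is negative at each bad point. The bad points lie in distinct gaps of the set formed by 0 and the good points. So if $f_j$ has $z_j$ zeros in $(0,1)$, then

$$
k\le\lfloor z_1/2\rfloor+\lfloor z_2/2\rfloor. \tag{5}
$$

For $a>0$ let $D_af=f-yf'/a=-a^{-1}y^{a+1}(y^{-a}f)'$. This operator multiplies $y^b$ by $1-b/a$. By Rolle's theorem it lowers the number of zeros in $(0,1)$ by at most one.

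(1) Take $f_j=M_j-As\sqrt y$ with a constant $A>C_0+1$. Then (5) applies. By (4),

$$
D_1\cdots D_rf_2=K_2+O\big(As+\sqrt{sK_1}+K_2/\lambda\big)>0
$$

for large $n$, so $z_2\le r$. With $b=\prod_{l=1}^r(1-1/(2l))>0$,

$$
D_{1/4}D_1\cdots D_rf_1=K_1+bAs\sqrt y+O\big(y\sqrt{sK_1}+K_1/\lambda\big),
$$

where the implied constant does not depend on $A$. Since $y\sqrt{sK_1}\le(K_1+As\sqrt y)/(2\sqrt A)$, the right side is positive for large $A$ and $n$. So $z_1\le r+1$, and (5) gives $k\le r$.

(2) After deleting the other pairs $(m_u,m_u')$ at the outset, we may assume that all $k\ge1$ heights exceed $1/4$. By part (1), $r\ge1$. Take $f_2=M_2$. Along a further subsequence, either $K_1/s\to\infty$ or $K_1=O(s)$. In the first case take $f_1=M_1$. In the second take

$$
f_1=K_1+\sum_{l\le r}b_{1l}y^l-Asy^r,
$$

where, by (4), $A$ can be chosen so that $M_1-2Asy^r\le f_1\le M_1$. Because $y^r\le\sqrt y$, (5) applies in both cases.

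In both cases the coefficients of $f_j$ of degree above $r$ are $o(K_j)$. Hence $D_1\cdots D_rf_j>0$ and $z_j\le r$. For odd $r$, (5) now gives $k\le r-1$.

Let $r$ be even. By (4), either $b_{11}\ge0$ or $b_{21}\ge-CK_2/\lambda$. For the corresponding $j$,

$$
D_2\cdots D_rf_j=K_j+b_{j1}y/r+o(K_j)>0 .
$$

So $z_j\le r-1$, and (5) again gives $k\le r-1$. □

### 3.2. Arrays that attain the bounds

**Theorem 3.2.** *Let $d/n^\nu\to c_0\in(0,\infty)$, $0<\beta<1$ and $r\ge1$. There is an array satisfying Condition A for which $L^*\to0$ and*

$$
L_{16^{u-1}n}\to0\ \ (1\le u\le r),\qquad L_{4\cdot16^{u-1}n}\to\tfrac12\ \ (1\le u<r),\qquad L_{\lceil n\log n\rceil}\to\tfrac14 .
$$

**Proof.** Put $s=\sqrt{d/n}$. By the definition of $r$, $\lambda^{2r-1}=O(sn^{-\epsilon})$ for some $\epsilon>0$. Let

$$
P(y)=\tfrac12-\tfrac12\prod_{i=1}^r(1-16^{i-1}y)=\sum_{l=1}^r\pi_ly^l .
$$

Block 0 consists of $\lceil s(\log n)^{-3/4}\rceil$ variables with $(p,q)=(2n^{-\beta},1/2)$. It contributes $O(s(\log n)^{-3/4})$ to $K_1$. Denote its contribution to $K_2$ by $A$, so that $A\asymp s(\log n)^{1/4}$.

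For $1\le b\le r$, block $b$ consists of $d_1=\lfloor d/(r+1)\rfloor$ variables with $q=t_b=2bn^{-\beta}$ and $p=t_b+\Delta_b$, where

$$
d_1\sum_{b=1}^r\Delta_b\{Q_l(1/t_b)-Q_l(1/\bar t_b)\}=A\pi_ln^l,\qquad1\le l\le r. \tag{6}
$$

All other variables have $p=q=1/2$.

After division by $d_1n^{\beta l}$, the $l$th row of the matrix in (6) converges to a nonzero multiple of $((2b)^{-l})_{b\le r}$. The limit matrix is of Vandermonde type and is invertible. So (6) has a solution with $\Delta:=\max_b|\Delta_b|=O(A\lambda^r/d)$. Then

$$
n^\beta\Delta=O(A\lambda^{r-1}/s^2)\to0,\qquad dn^\beta\Delta^2=O(A^2\lambda^{2r-1}/s^2)=O(sn^{-\epsilon/2}).
$$

The first relation gives Condition A. The second bounds the contribution of blocks $1,\dots,r$ to $K_1$ and $K_2$.

By (6) and Taylor's theorem, these blocks contribute $A\pi_l+O(dn^\beta\Delta^2)$ to $\gamma_ln^{-l}$ for $l\le r$. For $l>r$ they contribute $O(d\Delta\lambda^{-l})=O(A/\lambda)$. Block 0 contributes $O(s/\lambda)$ for every $l$. Lemma 3.1 now gives, uniformly in $m\ge n$,

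$$
\mu_1(m)=AP(n/m)+O\big(s(\log n)^{-3/4}\big),\qquad
\mu_2(m)=A\{1-P(n/m)\}+O\big(s(\log n)^{-3/4}\big).
$$

Since $J\asymp A$, Lemma 3.2 gives $L^*\to0$. Together with the Berry–Esseen theorem, it also gives (3) for $n\le m\le\lceil n\log n\rceil$.

At $m=16^{u-1}n$ we have $P(n/m)=1/2$, so $L_m\to0$. At $m=4\cdot16^{u-1}n$ with $u<r$, the product in $P$ has absolute value at least $3(1-4/15)>2$. So one of the ratios $\mu_j/\sigma_j$ tends to $-\infty$ and the other to $+\infty$, and $L_m\to1/2$. At $m=\lceil n\log n\rceil$ we have $\mu_1=O(s(\log n)^{-3/4})$, $\mu_2\sim A$ and $\sigma_j\asymp s(\log n)^{-1/2}$. Hence $L_m\to1/4$. □

**Corollary 3.1.** *Among arrays that satisfy Condition A and $L_n-L^*\to0$, the largest value of $\limsup_n\sup_{m\ge n}(L_m-L^*)$ is*

$$
0\ \text{ if }\nu\le3-2\beta,\qquad \tfrac14\ \text{ if }3-2\beta<\nu\le7-6\beta,\qquad \tfrac12\ \text{ if }\nu>7-6\beta .
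$$

**Example 1.** Let $d=n^2$ and $\beta=3/4$. Give $\lceil\sqrt n(\log n)^{-3/4}\rceil$ variables the parameters $(2n^{-3/4},1/2)$. Give the others $q=2n^{-3/4}$ and $p=q\{1+\frac38n^{-1/2}(\log n)^{1/4}\}$. The computation above shows that $L_n\to0$ and $L_{\lceil n\log n\rceil}\to1/4$.

Here class 1 is recognized at sample size $n$ only because the bias is in its favor. The bias decays like $1/m$ and the noise like $1/\sqrt m$, so this advantage is lost as $m$ grows. Note also that $\mu_1(n)/K_1\to\infty$. The relation $\mu_1(n)\sim K_1$ in Lemma 3.4 of Park and Ghosh (2007) therefore needs an assumption beyond Condition A. We have not used it.

If we also consider rises that do not start from the Bayes error, the boundary case changes sides.

**Theorem 3.3.** *$\sup_{n\le m\le m'}(L_{m'}-L_m)\to0$ for every array satisfying Condition A if and only if $\nu<3-2\beta$.*

**Proof.** If the supremum stays away from zero along a subsequence, Lemmas 3.3 and 3.4 give $d/n>\lambda^2/\log^5n$ along it. Hence $\nu\ge3-2\beta$. The case $\nu>3-2\beta$ is covered by Theorem 3.2.

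Let $\nu=3-2\beta$, so that $s=\sqrt{d/n}\asymp\lambda$. Use blocks 0 and 1 above, with $d_1=\lfloor d/2\rfloor$. Keep only the equation $l=1$ in (6), with right side $\kappa sn$ for a small constant $\kappa>0$. Block 1 contributes $O(\kappa^2s)$ to $K_1$. The same estimates give (3), $\mu_2/s\to\infty$, and $\mu_1(m)=\kappa sn/m+O(\kappa^2s)$ for large $n$, with constants free of $\kappa$. So $\mu_1/\sigma_1\ge c\kappa$ at $m=n$, while $\mu_1/\sigma_1\le C\kappa^{3/2}$ at $m=\lceil n/\kappa\rceil$. For small $\kappa$ the error rises by an amount bounded away from zero. □

## 4. Unrestricted parameters

For $\nu>1$, $r(\nu,\beta)$ is unbounded as $\beta\uparrow1$. We now drop Condition A and follow the whole learning curve of a single pair $(p,q)\in[0,1]^{2d}$. Let $N_\eta(d)$ be the supremum, over all such pairs, of the numbers $k$ for which there are $m_1<m_1'\le m_2<\dots\le m_k<m_k'$ with $L_{m_u'}-L_{m_u}\ge\eta$ for all $u$.

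**Theorem 4.1.** *For every $0<\eta<1/2$ and all sufficiently large $d$,*

$$
c\log^2d\le N_\eta(d)\le C_\eta\log^2d ,
$$

*where $c>0$ is absolute. The lower bound is attained by parameters with $L^*\to0$ for which the error alternates between $o(1)$ and $1/2+o(1)$.*

We need one lemma for each bound. The first shows that rare variables can produce a bias that oscillates in $\log m$.

**Lemma 4.1.** *Let $\omega=(\log T)/\pi$, $G=|\Gamma(1+\mathrm i\omega)|$ and $\theta_m=\arg\Gamma(1+\mathrm i\omega)-\omega\log(mT^{-4})$. As $T\to\infty$, uniformly in $T^2\le m\le T^3$,*

$$
\int_{T^{-4}}^{T^{-1}}\cos\{\omega\log(T^4t)\}\{w_m(t)-w_m(\bar t)\}\frac{dt}t=G\log m\,\{\cos\theta_m+o(1)\}.
$$

**Lemma 4.2.** *Let $0<\epsilon<1/2$ and let $M\ge2\epsilon^{-6}$ be an integer. For all parameters and all $x\in\{0,1\}^d$, the sequence $P(\hat\delta_m(x)>0)$, $M\le m\le2M$, is uniformly within $C\epsilon$ of a $[0,1]$-valued sequence of total variation at most $C_\epsilon\log(dM)$. The constant $C$ is absolute.*

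**Proof of Theorem 4.1.** *Upper bound.* Cover the integers between $2\epsilon^{-6}$ and $d/\epsilon^2$ by $O_\epsilon(\log d)$ windows $[M,2M]$. In each window, average the approximations of Lemma 4.2 over $x$ to approximate $L_m$. Beyond the last window, Lemma 2.1 allows the constant approximation $L^*$. The initial segment has bounded length. So $(L_m)_{m\ge1}$ is uniformly within $C\epsilon$ of a sequence of total variation at most $C_\epsilon\log^2d$. Choose $\epsilon$ with $C\epsilon\le\eta/4$. Each rise of size $\eta$ then uses at least $\eta/2$ of this variation.

*Lower bound.* Let $T=d^{1/100}$, $d_1=\lfloor d/2\rfloor$ and $A=d_1d^{-1/4}G/3$. Since $G^2=\pi\omega/\sinh(\pi\omega)\sim2T^{-1}\log T$, we have $d^{0.74}\le A\le d^{0.75}$ for large $d$. For $i\le d_1$ put

$$
q_i=T^{-4+3i/d_1},\qquad p_i=q_i+d^{-1/4}\cos\{\omega\log(T^4q_i)\}\in(0,1).
$$

Add $\lceil3A/\log2\rceil$ variables with parameters $(2/3,1/3)$. The remaining variables have $(1/2,1/2)$.

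Let $T^2\le m\le T^3$. By (7) below, $|g_m'|$, $|w_m|$ and $|w_m'|$ are at most $Cm^2\log m$ on $[0,1]$. So by (1), the first $d_1$ variables contribute to $\mu_j(m)$

$$
(-1)^{j-1}\sum_{i\le d_1}(p_i-q_i)\{w_m(q_i)-w_m(\bar q_i)\}+O(d^{0.57}).
$$

The sum is $d^{-1/4}d_1/(3\log T)$ times a Riemann sum for the integral in Lemma 4.1. Replacing the Riemann sum by the integral changes it by at most $d^{-1/4}$ times the total variation of the integrand in $\log t$, and that variation is $O(m^2\log^3d)$. By Lemma A.1, each variable with parameters $(2/3,1/3)$ contributes $\frac13\log2+O(1/m)$. Therefore

$$
\mu_j(m)=A\Big\{1+(-1)^{j-1}\frac{\log m}{\log T}\cos\theta_m+o(1)\Big\},\qquad\sigma_j(m)\le C\sqrt d\log d=o(A).
$$

Here $2\le\log m/\log T\le3$. By Chebyshev's inequality, $L_m=o(1)$ when $|\cos\theta_m|\le1/4$, and $L_m=1/2+o(1)$ when $|\cos\theta_m|\ge3/4$. The phase $\theta_m$ crosses an interval of length $(\log^2T)/\pi$ in steps of size $o(1)$. This gives at least $(\log^2T)/\pi^2-2$ rises. Finally, $L^*\le\min_mL_m\to0$. □

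Theorem 4.1 determines the order of $N_\eta(d)$. We have not determined the best constants.

## Appendix A. Auxiliary lemmas

The first lemma is needed for Lemmas 3.1, 3.2 and 4.1. Let $\Psi_m(y)=\int_0^1(1-y)^{1/m-v}dv$ for $0\le y<1$. Then $0\le\Psi_m(y)\le1/(1-y)$, and

$$
\xi_m(k+1)-\xi_m(k)=\int_0^1\frac{dv}{k+1+1/m-v}=\int_0^1(1-y)^k\Psi_m(y)\,dy .
$$

Since $g_m'(t)=mE\{\xi_m(S'+1)-\xi_m(S')\}$ with $S'\sim\mathrm{Bin}(m-1,t)$, we obtain

$$
g_m'(t)=m\int_0^1(1-ty)^{m-1}\Psi_m(y)\,dy,\qquad\int_0^1\Psi_m(y)\,dy=\log(m+1). \tag{7}
$$

**Lemma A.1.** *There are polynomials $Q_l$ of degree exactly $l$, with $Q_1(y)=y/2$, such that for fixed $N$ and $0<\beta<1$, uniformly in $m^{-\beta}\le t\le1$,*

$$
w_m(t)=1+\sum_{l=1}^NQ_l(1/t)m^{-l}+O((mt)^{-N-1}).
$$

**Proof.** Write $(a)_l=a(a+1)\cdots(a+l-1)$ and $a_l(\alpha)=\int_0^1(v-\alpha)_l\,dv$. On $[0,1/2]$, uniformly in $m$,

$$
\Psi_m(y)=\sum_{l=0}^Na_l(1/m)\frac{y^l}{l!}+O(y^{N+1}).
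$$

Also $mt\int_0^{1/t}(1-ty)^{m-1}y^ldy=l!\,t^{-l}/(m+1)_l$. In these integrals and in $tg_m'(t)$, the range $y>1/2$ contributes $O(e^{-mt/8}\log(m+1))$. This is $O((mt)^{-N-1})$ because $mt\ge m^{1-\beta}$. Hence

$$
w_m(t)=\sum_{l=0}^N\frac{a_l(1/m)}{(m+1)_l}\,t^{-l}+O((mt)^{-N-1}).
$$

Now expand the coefficients in powers of $1/m$. The leading coefficient of $Q_l$ is $a_l(0)>0$, and $a_1(0)=1/2$. □

The next lemma is needed for Lemmas 3.2, 3.3 and 4.2. Put

$$
\xi_m^\circ(k)=\xi_m(\max(k,1))=\xi_m(k)+\log(m+1)I(k=0).
$$

**Lemma A.2.** *Let $S_u\sim\mathrm{Bin}(m,a_u)$ be independent, $\varepsilon_u=\pm1$, $Y=\sum\varepsilon_u\xi_m^\circ(S_u)$ and $\tau^2=\sum\bar a_u/a_u$. Suppose $ma_u\ge T\ge1$ for all $u$, and $m\tau^2\ge T$. Then*

$$
\sqrt m(Y-EY)/\tau=Z+\Delta,
$$

*where $Z$ is a function of $(S_u)$ with mean 0 and variance 1, $\sup_t|P(Z\le t)-\Phi(t)|\le CT^{-1/2}$, and $E\Delta^2\le C/T$. If all $a_u\ge m^{-\beta}$, the same holds with $\xi_m$ in place of $\xi_m^\circ$, with $C$ depending on $\beta$.*

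**Proof.** Put $\ell_u=ma_u$ and $Z=(\sqrt m/\tau)\sum\varepsilon_u(S_u-\ell_u)/\ell_u$. This is a sum of independent centered Bernoulli variables with weights $\pm\sqrt m/(\tau\ell_u)$. A weight is at most $\sqrt{2/T}$ in absolute value if $a_u\le1/2$, because then $\tau^2\ge1/(2a_u)$. Otherwise it is at most $2/(\sqrt m\tau)\le2/\sqrt T$. The Berry–Esseen theorem gives the claim on $Z$.

Drop the index $u$ and let $\psi(k)=\xi_m^\circ(k)-k/\ell$. Then

$$
|\psi(k+1)-\psi(k)|\le\frac{|k+1-\ell|}{\ell(k+1)}+\frac C{(k+1)^2}.
$$

For $S'\sim\mathrm{Bin}(m-1,a)$ we have $E(S'+1)^{-4}\le24\ell^{-4}$ and $E(S'+1-\ell)^4\le C\ell^2$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$
\operatorname{var}\psi(S)\le\ell\bar a\,E\{\psi(S'+1)-\psi(S')\}^2\le C\bar a/\ell^2 .
$$

Since $\sum\bar a_u/\ell_u=\tau^2/m$, it follows that $E\Delta^2\le C/T$. Finally, if $a\ge m^{-\beta}$, the variance of $\xi_m(S)-\xi_m^\circ(S)$ is at most $C\bar ae^{-\ell/2}\log^2(m+1)\le C\bar a/\ell^2$. □

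The last lemma is needed for Lemma 4.2. Let $\Omega_M=\{\zeta\in\mathbb C:|\zeta-3M/2|<M\}$.

**Lemma A.3.** (1) *For $S\sim\mathrm{Bin}(m,a)$, the mean and variance of $\xi_m(S)$ and the mean of $\xi_m^\circ(S)$ extend from the integers $m\in[M,2M]$ to analytic functions on $\Omega_M$. The extensions are real on the real axis and bounded by $CM^2$.*

(2) *Let $f,v$ be analytic on $\Omega_M$, real on the real axis and bounded by $D\ge2$. Let $I\subset[M,2M]$ be an interval of integers on which $v\ge1/D$. Then $\Phi(f/\sqrt v)$ has total variation at most $C\log D$ on $I$.*

**Proof.** (1) Write $\xi_m(S)=\log y-\log m$ with $y=S+1/m$. With Euler's constant $\gamma$,

$$
\log y=\int_0^\infty(e^{-t}-e^{-ty})\frac{dt}t,\qquad\log^2y=-2\int_0^\infty(e^{-t}-e^{-ty})(\log t+\gamma)\frac{dt}t .
$$

Now $Ee^{-ty}$ is the value at $\zeta=m$ of $e^{-t/\zeta}(\bar a+ae^{-t})^\zeta$. On $\Omega_M$ this function is analytic, has modulus at most $e^{-2t/(5M)}$, and differs from 1 by at most $CMt$. So $E\log y$ and $E\log^2y$ have analytic extensions bounded by $CM$. For $\xi_m^\circ$, add $\bar a^\zeta\log(\zeta+1)$, read as 0 when $a=1$.

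(2) Put $\varrho=f/\sqrt v$. The total variation equals $\int\mathcal N(t)\,d\Phi(t)$, where $\mathcal N(t)$ counts the pairs $m,m+1\in I$ for which $t$ lies strictly between $\varrho(m)$ and $\varrho(m+1)$. Each such pair gives a zero of $F_t=v(f^2-t^2v)$ in $(m,m+1)$.

Fix $m_0\in I$. Then $|F_t|\le D^3(1+t^2)$ on $\Omega_M$, and $|F_t(m_0)|\ge D^{-2}|\varrho(m_0)^2-t^2|$. A conformal map of $\Omega_M$ onto the unit disc that sends $m_0$ to 0 maps $[M,2M]$ into the closed disc of radius $4/5$. By Jensen's formula,

$$
\mathcal N(t)\le C\log\frac{D^5(1+t^2)}{|\varrho(m_0)^2-t^2|}.
$$

The integral of this bound against $d\Phi$ is at most $C\log D$, whatever the value of $\varrho(m_0)$. □

## Appendix B. Proofs of Lemmas 2.1 and 3.1–3.4

**Proof of Lemma 2.1.** The plug-in rule is the Bayes rule for the product laws $\tilde P_1,\tilde P_2$ with parameters $\tilde p_i=(\hat p_i+m^{-2})/(1+2m^{-2})$ and the analogous $\tilde q_i$. Given the data, its excess error is at most $\sum_j\mathrm{TV}(P_j,\tilde P_j)$. We have $Eh^2(\hat p_i,p_i)\le1/m$ and $h^2(\tilde p_i,\hat p_i)\le2m^{-2}$, so $Eh^2(\tilde p_i,p_i)\le6/m$. Since $\mathrm{TV}^2(P_1,\tilde P_1)\le\sum_ih^2(\tilde p_i,p_i)$, and likewise for class 2, the expected excess is at most $2\sqrt{6d/m}$. □

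**Proof of Lemma 3.1.** Insert Lemma A.1 in (1) and sum over $i$. The remainders total $O(dn^\beta\lambda^{-N-1})$, which is $O(1/n)$ for large $N$.

The first integral in (1) gives $(-1)^{j-1}\gamma_l$. The bound on $\gamma_l$ follows from the Cauchy–Schwarz inequality and

$$
|Q_l(1/t)-Q_l(1/\bar t)|\le Cn^{\beta(l-1/2)}(t\bar t)^{-1/2},\qquad\Big|\int_q^p\frac{dt}{\sqrt{t\bar t}}\Big|=2\big|\arcsin\sqrt p-\arcsin\sqrt q\big|\le3h(p,q).
$$

The second integral gives $K_j$ and the $\rho_{jl}$. The factor $p-t$ has constant sign, and $|Q_l(1/t)|,|Q_l(1/\bar t)|\le Cn^{\beta l}$. Hence $|\rho_{jl}|\le Cn^{\beta l}K_j$. □

**Proof of Lemma 3.2.** The bounds $H\le K_j$ and $L^*\le e^{-H/2}$ are the usual Hellinger inequalities. With $u=\log(a/b)$,

$$
(a-b)u=(\sqrt a-\sqrt b)^2u\coth(u/4)\le(4+|u|)(\sqrt a-\sqrt b)^2 ,
$$

which gives the bound on $J$.

Given $X$, Lemma A.2 applies to $\hat\delta_m(X)$ with $T=\lambda$ and

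$$
\tau^2(X)=\sum_i\Big\{\frac{1-p_i(X_i)}{p_i(X_i)}+\frac{1-q_i(X_i)}{q_i(X_i)}\Big\}. \tag{8}
$$

So $\operatorname{var}(\hat\delta_m\mid X)=(1+o(1))\tau^2(X)/m$ uniformly. By symmetry we may take $j=1$. Then $d\le E_1\tau^2\le\sum_i(1+p_i/q_i+\bar p_i/\bar q_i)$.

Let $c_i=\log\{p_i\bar q_i/(q_i\bar p_i)\}$ and $J_i=(p_i-q_i)c_i$, so that $J=\sum J_i$. If $p_i>eq_i$, then $J_i\ge p_i/2$. Hence $p_i/q_i\le e+2n^\beta J_i$, and the same bound holds for $\bar p_i/\bar q_i$. Thus $E_1\tau^2/m\le C(d/m+J)$.

The coefficient of $X_i$ in $E(\hat\delta_m\mid X)$ is

$$
\int_{q_i}^{p_i}\{w_m(t)/t+w_m(\bar t)/\bar t\}dt=c_i(1+O(1/\lambda)).
$$

Since $\log(t\bar t)$ is 1-Lipschitz in $\log(t/\bar t)$, we have $p_i\bar p_i\min(|c_i|,1)\le e|p_i-q_i|$. With $|c_i|\le2\log n$, this gives $\sum p_i\bar p_ic_i^2\le CJ\log n$. The law of total variance completes the proof. □

**Proof of Lemma 3.3.** By Lemma 2.1 it suffices to treat $n\le m\le m'\le d/\epsilon$ for fixed $\epsilon>0$. Put $b(X)=E(\hat\delta_m\mid X)-\delta(X)$. By (2), $E_jb=o(\sqrt{d/m})$. By the preceding proof, $\operatorname{var}_jb\le C\lambda^{-2}J\log n\to0$.

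Under class $j$, the terms of (8) that belong to that class have total mean $d$ and total variance at most $2dn^\beta=o(d^2)$. So $\tau^2(X)\ge d/2$ with probability tending to one, and $\sqrt m\,b(X)/\tau(X)\to0$ in probability, uniformly in $m$. Applying Lemma A.2 conditionally on $X$ gives, uniformly in $m$,

$$
L_m=L^*+\tfrac12\sum_x|P_1(x)-P_2(x)|\,\Phi\{-\sqrt m\,|\delta(x)|/\tau(x)\}+o(1).
$$

The sum is nonincreasing in $m$. □

**Proof of Lemma 3.4.** By Lemma 3.2, $H\ge cJ/\log n\to\infty$, so $L^*\to0$. Suppose $d/m'\le J\lambda/\log^4n$ along a subsequence. Since $\lambda<J\log n$, Lemma 3.2 gives $\sigma_j^2(m')=o(H^2)$, and (2) gives $\mu_j(m')\ge H/2$. By Chebyshev's inequality $L_{m'}\to0$ along this subsequence, a contradiction.

Hence $d/m>J\lambda/\log^4n$ for $m\le m'$, and Lemma 3.2 gives $\sigma_j^2\asymp d/m$. Also $m\le d$, so the $d$ independent summands of $\hat\delta_m(X)$ are bounded by $C\log n=o(\sigma_j)$. The Berry–Esseen theorem gives (3). □

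## Appendix C. Proof of Lemma 4.1

By Lemma A.1, $w_m(\bar t)=1+O(1/m)$ in the range of integration. For $0\le v\le1/2$,

$$
|(1-v)^{m-1}-e^{-mv}|\le C(v+mv^2)e^{-mv/2}.
$$

So (7) gives

$$
w_m(t)-1=V(mt)-e^{-mt}+O(t\log m),\qquad V(u)=u\int_0^1e^{-uy}\{\Psi_m(y)-1\}dy .
$$

Since $\Psi_m(y)-1=O(y)$ on $[0,1/2]$, we have $|V(u)|\le C\min(u,1/u)\log m$. Put $u_0=mT^{-4}\le1/T$, and note that $m/T\ge T$. Up to an error $O(T^{-1}\log T)$, the integral in the lemma is the real part of

$$
u_0^{-\mathrm i\omega}\Big\{\int_0^\infty u^{\mathrm i\omega-1}V(u)\,du-\int_{u_0}^\infty u^{\mathrm i\omega-1}e^{-u}du\Big\}.
$$

By Fubini's theorem, the first integral is $\Gamma(1+\mathrm i\omega)\int_0^1y^{-1-\mathrm i\omega}\{\Psi_m(y)-1\}dy$. In the last integral the range $y\le1/2$ contributes $O(1)$. For $y>1/2$ we have $|y^{-1-\mathrm i\omega}-1|\le C\min\{1,\omega(1-y)\}$ and $\Psi_m(y)\le1/(1-y)$. By (7), the last integral therefore equals $\log m+O(\log\omega)$.

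Integration by parts shows that the second integral is $\{\Gamma(1+\mathrm i\omega)-u_0^{\mathrm i\omega}\}/(\mathrm i\omega)+O(1/T)$. After multiplication by $u_0^{-\mathrm i\omega}$, the term $u_0^{\mathrm i\omega}/(\mathrm i\omega)$ is purely imaginary. So the real part is

$$
G\log m\cos\theta_m+O(G\log\omega+T^{-1}\log T).
$$

The error is $o(G\log m)$ because $G\ge T^{-1/2}$ for large $T$. □

## Appendix D. Proof of Lemma 4.2

Take the training samples to be nested. Then $\hat\delta_m(x)=\sum_{u=1}^{2d}\varepsilon_u\xi_m(S_u)$, where the $S_u=S_u(m)\sim\mathrm{Bin}(m,a_u)$ are independent Bernoulli counting processes, $\varepsilon_u=\pm1$ and $\sum\varepsilon_u=0$. Put

$$
\pi(m)=P(\hat\delta_m(x)>0),\quad R=\epsilon^{-2},\quad T=\epsilon^{-6},\quad z_u=\bar a_u^m,\quad\mathcal R=\{u:Ma_u<T\},
$$

and let $\mathcal G$ be the complement of $\mathcal R$. It suffices to prove the lemma on each of at most two subintervals of $[M,2M]$.

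*Case 1: many counts may vanish.* Suppose $\sum_uz_u(1-z_u)\ge R/2$ on a subinterval. We have $\operatorname{var}\xi_m(S_u)\ge z_u(1-z_u)\log^2(m+1)$, and the range of $\xi_m$ has length at most $2\log(m+1)$. By the Berry–Esseen theorem, $\pi$ is within $C\epsilon$ of $\Phi(f/\sqrt v)$, where $f$ and $v\ge1$ are the mean and variance of $\hat\delta_m(x)$. Lemma A.3 bounds the total variation of this approximation by $C\log(dM)$.

For $u\in\mathcal R$ we have $a_u\le1/2$ and $z_u(1-z_u)\ge e^{-4T}Ma_u/(1+T)$. So Case 1 covers the whole window unless

$$
\sum_{u\in\mathcal R}Ma_u\le C_\epsilon, \tag{9}
$$

which we now assume. For $u\in\mathcal G$, $z_u$ is at most $1/2$ and is nonincreasing in $m$. So Case 1 covers the initial subinterval on which $\sum_{\mathcal G}z_u\ge R$. It remains to treat the final subinterval $I$, on which $\sum_{\mathcal G}z_u<R$. Put $\tau^2=\sum_{\mathcal G}\bar a_u/a_u$.

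*Case 2: $M\tau^2\ge T$.* Let $\kappa_m$ record the counts $S_u$ for $u\in\mathcal R$ and the indicators $B_u=I(S_u>0)$ for $u\in\mathcal G$. Then $\hat\delta_m(x)=f_{\kappa_m}(m)+Y$, where

$$
f_\kappa(m)=\sum_{\mathcal R}\varepsilon_u\xi_m(S_u)-\log(m+1)\sum_{\mathcal G}\varepsilon_u(1-B_u),\qquad Y=\sum_{\mathcal G}\varepsilon_u\xi_m^\circ(S_u).
$$

We first show that $Y$ is nearly independent of $\kappa_m$. Fix $m\in I$. For $u\in\mathcal G$ represent $S_u$ as $B_uS_u^+$, where $S_u^+$ is independent of $B_u$ and has the law of $S_u$ given $S_u>0$. Replacing the $B_u$ by independent copies turns $Y$ into a variable $Y^*$ that has the same law and is independent of $\kappa_m$. With $\ell_u=ma_u\ge T$, we have $E\log S_u^+\le\log(2\ell_u)$ and $z_u\le\bar a_ue^{-\ell_u/2}$. Therefore

$$
E|Y-Y^*|\le2\sum_{\mathcal G}z_u\log(2\ell_u)\le2\Big\{R\sum_{\mathcal G}z_u\log^2(2\ell_u)\Big\}^{1/2}\le C\sqrt{\frac RT}\,\frac\tau{\sqrt m}=C\epsilon^2\frac\tau{\sqrt m}.
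$$

Lemma A.2, applied to $Y^*$, and Markov's inequality now give

$$
|\pi(m)-EF_{\kappa_m}(m)|\le C\epsilon,\qquad F_\kappa(m)=\Phi\big[\sqrt m\{f_\kappa(m)+EY\}/\tau\big].
$$

For fixed $\kappa$, $f_\kappa$ extends analytically to $\Omega_M$ through $\xi_\zeta(k)=\log(k+1/\zeta)-\log\zeta$, and the extension is bounded by $Cd\log M$. Also $T/M\le\tau^2\le2dM$. By Lemma A.3 with $v(\zeta)=\tau^2/\zeta$, each $F_\kappa$ has total variation at most $C\log(dM)$.

The expected number of changes of $\kappa_m$ on $I$ is at most $\sum_{\mathcal R}Ma_u+R\le C_\epsilon$. Hence the path $m\mapsto F_{\kappa_m}(m)$ has expected total variation at most $C_\epsilon\log(dM)$. The same bound holds for the total variation of its expectation.

*Case 3: $M\tau^2<T$.* Put $U_u=S_u$ for $u\in\mathcal R$ and $U_u=m-S_u$ for $u\in\mathcal G$. These are nondecreasing in $m$. By (9) and $\sum_{\mathcal G}M\bar a_u<T$, the total $U=\sum_uU_u(2M)$ satisfies $EU^2\le C_\epsilon$.

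The window splits into at most $U+1$ intervals on which all $U_u$ are constant. On each of them,

$$
\hat\delta_m(x)=\sum_{\mathcal R}\varepsilon_u\log(mU_u+1)+\sum_{\mathcal G}\varepsilon_u\log(m^2-mU_u+1).
$$

This is a linear combination of logarithms of at most $U+1$ polynomials of degree one or two, each positive on the interval. Its derivative is a rational function whose numerator has degree at most $2U+1$, so it has at most $2U+2$ monotone pieces. Thus $I(\hat\delta_m(x)>0)$ changes at most $(U+1)(2U+3)$ times in the window, and $\pi$ itself has total variation at most $C_\epsilon$. □
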